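# Warm-Start Actor-Critic under Exogenous Noise: From Approximation Error to Quasi-Polynomial Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under function approximation, the errors of a warm-start policy bias the data it collects, and this bias is passed on to the next policy. We study this feedback in the Exogenous Block MDP, where a small controllable state is observed together with arbitrary, temporally correlated noise. Known sample-efficient methods for this model need nearly deterministic dynamics, factored observations, Bellman completeness or a simulator with resets. We remove all of these requirements. We first bound the errors of the Critic and the Actor for a goal-reaching objective, chosen so that the sub-optimality gap of a policy equals the bias of the data it generates. We then let the learner build its own warm starts by halving the horizon, so that bias passes through only logarithmically many updates. With $S$ controllable states, $A$ actions, horizon $H$ and a realizable decoder class $\Phi$, the resulting online algorithm finds an $\varepsilon$-optimal policy in
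$$
\left(\frac{\mathrm{poly}(S,A,H)}{\varepsilon^2}+\frac{(SAH)^{O(\log H)}}{\varepsilon}\right)\log(2|\Phi|)
$$
episodes, with constant probability. To our knowledge, this is the first online guarantee for the general model that is sub-exponential in $H$ and independent of the size of the noise process. The leading term is polynomial and has the optimal order in $\varepsilon$.

## 1. Introduction

Warm-start reinforcement learning (RL) begins online learning from a prior policy. Wang, Lin and Zhang (2023) ask whether and when such a policy speeds up the Actor-Critic (A-C) method under function approximation. They identify the bias of the updates as the decisive quantity. Their bounds take the sequence of biases as given, and they leave its structure open.

The difficult case arises when the bias of an update is caused by the errors of the policy that collected its data. Exploration typically takes about $H$ rounds, each warm-started by the one before. If each round multiplies the inherited error by a factor $\kappa>1$, the first round must have accuracy $\kappa^{-H}$.

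The Exogenous Block MDP (Ex-BMDP) of Efroni et al. (2022a) is a standard model in which this feedback occurs. An observation mixes a small controllable state with noise that is correlated across time, as when a robot's camera also records a moving background. An imperfect policy reacts to the background. The background then predicts success and failure in the data, so the next policy reacts to it as well. Mhammedi, Foster and Rakhlin (2024) gave a polynomial guarantee for the general model using a simulator that can return to earlier states. We consider ordinary online interaction:

> *Can an online learner construct its own warm starts without suffering exponential error propagation?*

We answer yes in Theorem 4.5. The argument has two parts.

**(1) We characterize the error of one A-C update in terms of the bias of its warm start.** The policy draws a label, tries to reach a state with that label, and keeps the trajectory only if it succeeds. No realization of the noise allows a success probability above the optimum. A nearly optimal policy therefore produces data that are nearly undistorted by the noise, even if its actions depend on the noise. We show that one update turns a warm start of bias $b$ into such a policy with gap $\mathrm{poly}(S,A,H)\cdot b$, plus a sampling error.

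**(2) We limit error propagation to $O(\log H)$ updates.** A warm start for a window of layers can be assembled from policies for windows of half the length. Each short policy is trained on the distribution from which it is actually started, so it does not inherit the bias of the preceding layers. Sampling error enters this recursion at the fast rate $1/n$. As a result, the quasi-polynomial factor appears only in the lower-order term.

The result is statistical, and the algorithm is not computationally efficient. We do not determine whether the lower-order term can also be made polynomial.

**Table 1.** Guarantees for RL with exogenous noise that do not scale with the number of exogenous states.

| Paper | Additional requirement | Dependence on $H$ |
|---|---|---|
| Efroni et al. (2022a) | Nearly deterministic controllable dynamics | Polynomial |
| Efroni et al. (2022b) | Factored observations | Polynomial |
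| Xie et al. (2023) | Bellman-complete value class | Polynomial |
| Mhammedi et al. (2024) | Simulator with resets | Polynomial |
| Importance sampling (Kearns et al., 1999) | None | Exponential |
| **This work** | **None** | **Quasi-polynomial** |

**Related Work. (Warm starts and coverage)** Good coverage alone does not control error propagation. With exploratory resets, exponential lower bounds hold for agnostic policy learning (Krishnamurthy et al., 2025) and for realizable policy learning under all-policy concentrability (Li, 2026). Jia et al. (2024) prove a related bound for offline evaluation. Our notion of a warm start accordingly involves both coverage and bias. Unlike Wang et al. (2023), who study discounted MDPs with a linear Critic, we use a finite horizon and an unknown nonlinear representation.

**(Exogenous noise)** Predicting an action from the current observation and a later one is the basic tool of Efroni et al. (2022a) and Lamb et al. (2023). Islam et al. (2023) apply it to offline data from a policy that ignores the noise. Mhammedi et al. (2023) use it for exploration in stochastic Block MDPs without correlated noise. Our Actor belongs to this family. The problem we address is how to generate suitable data when no available policy is known to ignore the noise.

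**(Techniques)** We borrow several ideas. Bellman tests on the joint partition of two hypotheses come from Xie and Jiang (2021). Choosing a small supersolution is the linear programming approach to MDPs (de Farias and Van Roy, 2003). Our objective is a Shtarkov sum (Shtarkov, 1987) and is related to intrinsic control (Gregor et al., 2016). Mhammedi et al. (2024) use randomization to avoid near-ties in Ex-BMDPs, and midpoint recursion goes back to Savitch (1970).

## 2. Background

**Exogenous Block MDPs.** Let $S,A,H\ge2$. Each episode independently draws an initial state $s_1\in[S]$ and a hidden *context* $\xi$ from an unknown joint distribution. At layer $h\in[H]$, the learner observes
$$
x_h=g_h(s_h,\xi)
$$
and chooses $a_h\in[A]$. Given $\xi$ and the history up to $a_h$, the next state has law $P_h(\cdot\mid s_h,a_h)$, and the reward $r_h\in[0,1]$ has mean $\bar r_h(s_h,a_h)$. The functions $g,P,\bar r$ are unknown. Every episode starts at layer 1.

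**Assumption 2.1.** The learner knows a finite class $\Phi$ of maps from observations to $[S]$. Some $\phi^*\in\Phi$ satisfies $\phi^*(g_h(s,\xi))=s$ for all $h,s,\xi$.

We call $\phi(x)$ the *label* of $x$ under $\phi$. The usual Ex-BMDP has an exogenous Markov chain and random emissions. It is the special case in which $\xi$ contains the entire chain and one pre-drawn emission for each pair $(h,s)$.

Write $J(\pi)=\mathbf E^\pi\sum_h r_h$ and $J^*=\sup_\pi J(\pi)$. Once $\xi$ is fixed, every policy acts as a policy of the $S$-state MDP $(P,\bar r)$. Hence $J^*$ is the optimal value of that MDP.

**Reachability.** Let $R_{u,h}(i,j)$ be the largest probability of reaching $s_h=j$ from $s_u=i$ in the $S$-state MDP. For $t\le u\le h$, the following matrix inequalities hold entrywise:
$$
R_{t,h}\le R_{t,u}R_{u,h}\le S\,R_{t,h}. \tag{1}
$$
The first follows by conditioning on $s_u$. For the second, concatenating two policies shows that each of the $S$ terms in an entry of the product is at most the corresponding entry of $R_{t,h}$.

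**Value Functions.** To separate near-ties, we allow known discounts $\lambda_u(a)\in[e^{-1/H},1]$. Set $P^\lambda_u(i'\mid i,a)=\lambda_u(a)P_u(i'\mid i,a)$ and $V_{h,h}=I$, and define
$$
Q_{u,h}(i,a,j)=\sum_{i'}P^\lambda_u(i'\mid i,a)V_{u+1,h}(i',j),
\qquad
V_{u,h}(i,j)=\max_a Q_{u,h}(i,a,j).
$$
The product of the discounts along a trajectory lies in $[e^{-1},1]$, so
$$
R_{u,h}/3\le V_{u,h}\le R_{u,h}. \tag{2}
$$
When $h$ is fixed, we write $V_u$ and $Q_u$, and we let $a_u^*(i,j)$ be a maximizing action.

**Weighted Policies.** A *weighted policy* on a window $[t,h]$ chooses $a_t,\dots,a_{h-1}$ and then outputs a weight $w\ge0$. It uses only fresh randomness and observations from its window. Its kernel in context $\xi$ is
$$
K^\xi(i,j)=\mathbf E\big[w\,\mathbf 1\{s_h=j\}\mid s_t=i,\xi\big].
$$
When weighted policies are run consecutively, we multiply their weights. Given $\xi$, the weighted joint law of the states at the junctions is then the product of the kernel entries.

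A *prefix* $\sigma$ is any policy for the layers before $t$. We write $\mathbf E^\sigma$ for expectation over the resulting pair $(s_t,\xi)$, whose components may be arbitrarily correlated.

### 2.1. The Sub-optimality Gap as a Bias

A *goal policy* on $[t,h]$ consists of a decoder $\phi\in\Phi$ and tables $\pi_u:[S]^2\to[A]$. It draws a label $m\in[S]$ uniformly, plays $a_u=\pi_u(\phi(x_u),m)$, and outputs
$$
w=S\,\mathbf 1\{\phi(x_h)=m\}\prod_{u=t}^{h-1}\lambda_u(a_u).
$$
In context $\xi$, a trajectory that ends in $j$ with positive weight uses the following action at state $i$:
$$
\hat a_u(i,j)=\pi_u\big(\phi(g_u(i,\xi)),\,\phi(g_h(j,\xi))\big).
$$

**Lemma 2.2.** For every goal policy, every context $\xi$ and all states $o,j$,
$$
0\le V_{t,h}(o,j)-K^\xi(o,j)
\le\sum_{u=t}^{h-1}\sum_i R_{t,u}(o,i)\big[V_u(i,j)-Q_u(i,\hat a_u(i,j),j)\big].
$$

The proof is in Appendix A. Define the sub-optimality gap of a goal policy by
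$$
\mathrm{Gap}_\sigma=\mathbf E^\sigma\sum_j\big[V_{t,h}(s_t,j)-K^\xi(s_t,j)\big].
$$
All summands are nonnegative. Thus $\mathrm{Gap}_\sigma$ is also the $L_1$ distance between the policy's kernel and a kernel that does not depend on the context. This holds whether or not $\phi$ resembles $\phi^*$.

### 2.2. An Example of Error Propagation

Suppose that action $a\in\{1,2\}$ leads to state $a$. A target can be reached with probability $1/2$ from state 1 and $1/2-\zeta$ from state 2. The continuation policy is optimal, except that it fails from state 1 on a set of contexts of probability $b$.

Let $B$ be a larger set of contexts with $\mathbf P(B)<b/(2\zeta)$, and suppose some decoder recognizes $B$ from the first observation. The measured success masses of the two actions on $B$ satisfy
$$
\tfrac12\big(\mathbf P(B)-b\big)<\big(\tfrac12-\zeta\big)\mathbf P(B).
$$
Even with infinite data, a greedy Actor using this decoder chooses the wrong action throughout $B$. The set of affected contexts can thus grow by a factor close to $1/(2\zeta)$ in one update.

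## 3. Characterization of Approximation Errors

Fix a window $[t,h]$, a prefix $\sigma$ and discounts $\lambda$. We abbreviate $g_u(i,\xi)$ to $g_u(i)$.

**Warm Starts.** A warm start is a collection of weighted policies on $[t,h]$, called *experiments*. There is an experiment $u$ for each $t<u<h$, and an experiment $(u,a)$ for each $t\le u<h$ and $a\in[A]$. Experiment $u$ explores up to layer $u$ and then onward to layer $h$. Experiment $(u,a)$ inserts action $a$ between these two stages. Write $E_k[F]=\mathbf E[wF]$ when experiment $k$ is run after $\sigma$.

**Definition 3.1.** A warm start has *coverage* $C$, *weight bound* $W$ and *bias* $b$ if its weights are at most $W$ and the following holds. There are deterministic matrices $\alpha_u$ for $t\le u<h$ and $\beta_u$ for $t<u\le h$ with
$$
R_{t,u}\le\alpha_u\le C R_{t,u},\qquad \beta_u\ge R_{u,h},\qquad \beta_h=I,
$$
such that $|E_k[F]-\mathcal I_k[F]|\le b$ for every experiment $k$ and every $[0,1]$-valued $F$, where
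$$
\begin{aligned}
\mathcal I_u[F]&=\mathbf E^\sigma\sum_{i,j}\alpha_u(s_t,i)\,\beta_u(i,j)\,F\big(x_t,g_u(i),g_h(j)\big),\\
\mathcal I_{u,a}[F]&=\mathbf E^\sigma\sum_{i,i',j}\alpha_u(s_t,i)\,P^\lambda_u(i'\mid i,a)\,\beta_{u+1}(i',j)\,F\big(x_t,g_u(i),g_{u+1}(i'),g_h(j)\big).
\end{aligned}
$$

The learner does not know $\alpha$ or $\beta$.

**The A-C Update.** Run each experiment $n$ times, and let $\hat E_k[F]$ be the sample mean of $wF$. Choose a failure probability $p$, a slack $0<\theta\le1/(20H)$ and a tolerance $\eta$, with
$$
\rho=e^\theta,\qquad
\ell=S^8+\log\frac{4AH|\Phi|^2}{p},\qquad
\eta\ge b+\frac{W\ell}{\theta n}. \tag{3}
$$
Note that $\rho^{12H}\le2$.

A *candidate* $(\phi,\pi,v)$ is a goal policy together with Critic tables $v_u:[S]^2\to[0,1]$ for $t<u<h$. Set $v_h\equiv1$. Inside expectations, $v_u$ and $\pi_u$ are evaluated at $(\phi(x_u),\phi(x_h))$. A *test* at layer $u$ is any $\{0,1\}$-valued function $T$ of the labels of $x_t,x_u,x_h$ under $\phi$ and one further decoder in $\Phi$.

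A candidate is *admissible* if it meets the following conditions for all tests and all actions $a,a'$.

*Critic condition*, for $t<u<h$:
$$
\hat E_{u,a}[Tv_{u+1}]\le\rho^2\hat E_u[Tv_u]+3\eta. \tag{4}
$$

*Actor condition*, for $t\le u<h$:
$$
\hat E_{u,a'}\big[T\mathbf 1\{\pi_u=a\}v_{u+1}\big]
\le\rho^2\hat E_{u,a}\big[T\mathbf 1\{\pi_u=a\}v_{u+1}\big]+3\eta. \tag{5}
$$

Condition (4) is a Bellman inequality, and (5) requires the Actor to be nearly greedy for its Critic. The update returns an admissible candidate that minimizes
$$
\max_{(\phi',\pi',v')\ \mathrm{admissible}}\ \max_{t<u<h}\ \hat E_u\big[(v_u-\rho^{4H}v'_u)_+\big]. \tag{6}
$$
Here $v'$ is evaluated using $\phi'$, and an empty maximum is zero. If any candidate is admissible, a minimizer exists by compactness. Otherwise the update returns an arbitrary candidate.

**Lemma 3.2.** With probability at least $1-p$, for every experiment $k$ and every $[0,1]$-valued $F$ that depends on its arguments only through their labels under two decoders in $\Phi$,
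$$
\hat E_k[F]\le\rho\big(\mathcal I_k[F]+\eta\big),
\qquad
\mathcal I_k[F]\le\rho\big(\hat E_k[F]+\eta\big). \tag{7}
$$

The proof is in Appendix B.

### 3.1. Approximation Error of the Critic

In context $\xi$, a candidate represents the value function
$$
\widetilde V_u(i,j)=\beta_u(i,j)\,v_u\big(\phi(g_u(i)),\phi(g_h(j))\big).
$$
For a function $G(i,j)$ that may also depend on $(s_t,\xi)$, write
$$
\langle G\rangle_u=\mathbf E^\sigma\sum_{i,j}\alpha_u(s_t,i)\,G(i,j).
$$

**Proposition 3.3 (Critic error).** Suppose (7) holds, and let $\eta_1=12CS^4H\eta$. Then an admissible candidate exists, and the returned candidate satisfies, for $t<u<h$,
$$
\big\langle(V_u-\rho^{4H}\widetilde V_u)_+\big\rangle_u\le\eta_1,
\qquad
\big\langle(\widetilde V_u-\rho^{4H}V_u)_+\big\rangle_u\le2\eta_1.
$$

The two bounds have different sources. Underestimation propagates along the true optimal policy. That policy ignores the context, so these errors add across layers. Overestimation could propagate along a policy that reacts to the context, and the selection rule (6) excludes it. The proof is in Appendix C.

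### 3.2. Approximation Error of the Actor

**Proposition 3.4 (Actor error).** Suppose (7) holds. The returned candidate satisfies, for $t\le u<h$,
$$
\big\langle\big(V_u-\rho^{12H}Q_u(\hat a_u)\big)_+\big\rangle_u\le72A^2C^2S^5H\eta,
$$
where $Q_u(\hat a_u)$ stands for $Q_u(i,\hat a_u(i,j),j)$.

The proof is in Appendix D. The multiplicative slack in this bound is what later gives a fast rate.

## 4. The Impact of Approximation Errors on Online Learning

### 4.1. Upper Bound for a Given Warm Start

We say that $\lambda$ has *margin* $\Delta$ if, for all $u<h$ and all $i,a,j$, the value $Q_{u,h}(i,a,j)$ either equals $V_{u,h}(i,j)$ or is at most $e^{-\Delta}V_{u,h}(i,j)$.

**Theorem 4.1.** Let $\kappa=144A^2C^2S^5H^2$. With probability at least $1-p$, the returned goal policy satisfies
$$
\mathrm{Gap}_\sigma\le\kappa\eta+24S^2H^2\theta. \tag{8}
$$
If $\lambda$ has margin $\Delta$ and $\theta\le\Delta/(48H)$, then on the same event
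$$
\mathrm{Gap}_\sigma\le\kappa\eta. \tag{9}
$$

Thus a warm start with polynomial $C,W$ and sufficiently small bias yields polynomial sample complexity in a single update. The margin in (9) is not an assumption on the environment, because the learner can create it.

**Lemma 4.2.** Let $\lambda^\circ_u(a)=\exp(-U_{u,a}/H)$, where the $U_{u,a}$ are independent and uniform on $[0,1]$. With probability at least $9/10$, the discounts $\lambda^\circ$ have margin
$$
\Delta=\frac1{20S^2A^2H^3}.
$$

Both results are proved in Appendix E.

### 4.2. Constructing the Warm Start

Let $c=t+\lceil(h-t)/2\rceil$. We assemble the experiments from goal policies as follows.

- Experiment $u$ uses the intervals $[t,u]$ and $[u,h]$.
- Experiment $(u,a)$ uses $[t,u]$ and $[u+1,h]$. Between them it plays $a$ with weight $\lambda_u(a)$.
- Any interval with $c$ in its interior is split at $c$, and intervals of length zero are dropped. We call the remaining intervals *pieces*.
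- On each piece we run a goal policy with discounts $\lambda^\circ$ and multiply its weight by 3.

An experiment has at most three pieces, each of length at most $\lceil(h-t)/2\rceil$. If $h=t+1$, there are no pieces. The prefix of a piece is $\sigma$ followed by the earlier parts of the same experiment, with weights ignored.

**Proposition 4.3 (Bias of the warm start).** Suppose the goal policy on every piece has gap at most $\varepsilon'$ under its own prefix and the discounts $\lambda^\circ$. Then, for any $\lambda$, these experiments form a warm start with
$$
C=9S,\qquad W=27S^3,\qquad b=81S^2\varepsilon'.
$$

From now on, $\kappa$ is evaluated at $C=9S$, and $W=27S^3$.

> **Algorithm** $\mathrm{Bootstrap}(t,h,\sigma,\varepsilon)$
>
> 1. Set $\lambda=\lambda^\circ$, $\eta=\varepsilon/\kappa$ and $\theta=\Delta/(48H)$.
> 2. For each experiment, learn its pieces from left to right. For each piece, call Bootstrap with that piece's window and prefix, and with accuracy $\eta/(162S^2)$.
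> 3. Run the A-C update with $n=\lceil2W\ell/(\theta\eta)\rceil$ fresh episodes per experiment. Return its goal policy.

**Theorem 4.4.** Suppose $\lambda^\circ$ has margin $\Delta$ as in Lemma 4.2, and let $\varepsilon,\delta\in(0,1)$. Use
$$
p=\frac{\delta}{2(6AH)^{\lceil\log_2H\rceil}}
$$
in every update. For every window and prefix, Bootstrap returns a goal policy with $\mathrm{Gap}_\sigma\le\varepsilon$ with probability at least $1-\delta$. It uses at most
$$
\frac{(SAH)^{O(\log H)}}{\varepsilon}\,\log\frac{2|\Phi|}{\delta}
$$
episodes.

Proposition 4.3 and Theorem 4.4 are proved in Appendix F.

**Implication for Exploration.** Bootstrap does not use rewards. Let $\pi_0$ be a goal policy on $[1,h]$ with gap at most $\varepsilon$. By (2) and $w\le S$, every policy $\pi$ and every set $X$ of observations satisfy
$$
\mathbf P^\pi(x_h\in X)
\le3\,\mathbf E\sum_jV_{1,h}(s_1,j)\,\mathbf 1\{g_h(j)\in X\}
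\le3S\,\mathbf P^{\pi_0}(x_h\in X)+3\varepsilon.
$$
So $\pi_0$ covers all policies at layer $h$, including those that react to the noise.

### 4.3. Upper Bound without a Given Warm Start

**Theorem 4.5 (Main result).** Let $\varepsilon,\delta\in(0,1)$. There is an online algorithm, given only $S,A,H,\Phi,\varepsilon,\delta$, with the following guarantee. In every Ex-BMDP satisfying Assumption 2.1, it returns a deterministic Markov policy $\hat\pi$ with $J^*-J(\hat\pi)\le\varepsilon$ with probability at least $1-\delta$. It uses at most
$$
\left(\frac{(SAH)^{O(1)}}{\varepsilon^2}+\frac{(SAH)^{O(\log H)}}{\varepsilon}\right)\log(2|\Phi|)\,\log^2\frac2\delta
$$
episodes. The constants in the exponents are absolute.

The proof is in Appendix G. The second term pays for constructing the warm start, and the first pays for one undiscounted A-C update from it. The order $\varepsilon^{-2}$ is necessary even for two-armed bandits (Mannor and Tsitsiklis, 2004).

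*Remark.* Theorem 4.5 also limits the statistical value of outside help. Since learning from scratch is quasi-polynomial, neither a pretrained policy nor a simulator with resets can give an exponential saving in this model.

## 5. Conclusion

We studied how the errors of a warm-start policy become the bias of the next A-C update. For goal policies in an Ex-BMDP, bias and sub-optimality are the same quantity. One update amplifies it by at most a polynomial factor, and logarithmically many nested updates suffice. General Ex-BMDPs can therefore be learned online in quasi-polynomially many episodes, with a polynomial leading term. A fully polynomial bound and an oracle-efficient implementation remain open.

## References

- de Farias, D. P. and Van Roy, B. The linear programming approach to approximate dynamic programming. *Operations Research*, 2003.
- Efroni, Y., Misra, D., Krishnamurthy, A., Agarwal, A., and Langford, J. Provably filtering exogenous distractors using multistep inverse dynamics. *ICLR*, 2022a.
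- Efroni, Y., Foster, D. J., Misra, D., Krishnamurthy, A., and Langford, J. Sample-efficient reinforcement learning in the presence of exogenous information. *COLT*, 2022b.
- Gregor, K., Rezende, D. J., and Wierstra, D. Variational intrinsic control. arXiv:1611.07507, 2016.
- Islam, R. et al. Principled offline RL in the presence of rich exogenous information. *ICML*, 2023.
- Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.
- Kearns, M., Mansour, Y., and Ng, A. Y. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
- Krishnamurthy, A., Li, G., and Sekhari, A. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- Lamb, A. et al. Guaranteed discovery of control-endogenous latent states with multi-step inverse models. *TMLR*, 2023.
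- Li, G. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
- Mannor, S. and Tsitsiklis, J. N. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.
- Mhammedi, Z., Foster, D. J., and Rakhlin, A. Representation learning with multi-step inverse kinematics: An efficient and optimal approach to rich-observation RL. *ICML*, 2023.
- Mhammedi, Z., Foster, D. J., and Rakhlin, A. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
- Savitch, W. J. Relationships between nondeterministic and deterministic tape complexities. *JCSS*, 1970.
- Shtarkov, Y. M. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.
- Wang, H., Lin, S., and Zhang, J. Warm-start actor-critic: From approximation error to sub-optimality gap. *ICML*, 2023.
- Xie, T. and Jiang, N. Batch value-function approximation with only realizability. *ICML*, 2021.
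- Xie, T., Foster, D. J., Bai, Y., Jiang, N., and Kakade, S. M. The role of coverage in online reinforcement learning. *ICLR*, 2023.

# Appendix

## A. Proof of Lemma 2.2

Fix $\xi,o,j$. On the event $s_h=j$, the weight vanishes unless $m=\phi(g_h(j,\xi))$. This label is drawn with probability $1/S$, which cancels the factor $S$ in the weight. Hence $K^\xi(o,j)=q_h(j)$, where
$$
q_t(i)=\mathbf 1\{i=o\},\qquad
q_{u+1}(i')=\sum_iq_u(i)\,P^\lambda_u\big(i'\mid i,\hat a_u(i,j)\big).
$$
Telescoping $\sum_iq_u(i)V_u(i,j)$ over $u$ gives
$$
V_{t,h}(o,j)-q_h(j)=\sum_{u=t}^{h-1}\sum_iq_u(i)\big[V_u(i,j)-Q_u(i,\hat a_u(i,j),j)\big].
$$
Each bracket is nonnegative, and $0\le q_u(i)\le R_{t,u}(o,i)$. ∎

## B. Proof of Lemma 3.2

Fix $k$ and $F$, and let $Y=wF\in[0,W]$. By convexity,
$$
\mathbf E\,e^{zY/W}\le\exp\big((e^z-1)\,\mathbf EY/W\big)\qquad\text{for all real }z.
$$
Apply Markov's inequality to the sum of $n$ independent copies, with $z=\pm\theta$. Since $e^\theta-1\le\theta\rho$ and $1-e^{-\theta}\ge\theta/\rho$, each of the bounds
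$$
\hat E_k[F]\le\rho E_k[F]+\frac{W\ell}{\theta n},
\qquad
E_k[F]\le\rho\Big(\hat E_k[F]+\frac{W\ell}{\theta n}\Big)
$$
fails with probability at most $e^{-\ell}$.

There are at most $2AH$ experiments and $|\Phi|^2$ pairs of decoders. Four observations have at most $S^8$ joint labelings under a pair, giving at most $2^{S^8}$ binary functions. By the choice of $\ell$, a union bound establishes both inequalities for all these binary functions with probability at least $1-p$.

The inequalities are affine in $F$, so they extend to $[0,1]$-valued functions by convex combination. Finally, $|E_k[F]-\mathcal I_k[F]|\le b$ and (3) give (7). ∎

We record two consequences. Since $\rho\le e^{1/20}$, we have $\rho^2+\rho\le3$ and $\rho^4+4\rho\le6$. For functions $F,F'$ covered by (7), it follows that
$$
\mathcal I_k[F]\le\mathcal I_{k'}[F']
\ \Longrightarrow\
\hat E_k[F]\le\rho^2\hat E_{k'}[F']+3\eta
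\ \Longrightarrow\
\mathcal I_k[F]\le\rho^4\mathcal I_{k'}[F']+6\eta. \tag{10}
$$

## C. Proof of Proposition 3.3

For a candidate, define
$$
\widetilde Q_u(i,a,j)=\sum_{i'}P^\lambda_u(i'\mid i,a)\,\widetilde V_{u+1}(i',j).
$$
Note that $\widetilde V_h=I=V_h$. Given $(s_t,\xi,i,j)$, a test at layer $u$ does not depend on the summation variable $i'$. Therefore
$$
\mathcal I_u[Tv_u]=\langle T\widetilde V_u\rangle_u,
\qquad
\mathcal I_{u,a}[Tv_{u+1}]=\langle T\widetilde Q_u(a)\rangle_u. \tag{11}
$$

**Step 1: The true candidate is admissible.** Take $\phi=\phi^*$, $\pi_u=a_u^*$ and $v_u^*=V_u/\beta_u$, with entrywise division and $0/0=0$. The inequalities $V_u\le R_{u,h}\le\beta_u$ show that $v_u^*\in[0,1]$ and $\widetilde V_u=V_u$. Hence $\widetilde Q_u=Q_u$.

For every action $a$, we have $Q_u(a)\le Q_u(a_u^*)=V_u$. By (11) and the first implication in (10), conditions (4) and (5) hold.

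**Step 2: No admissible Critic substantially underestimates.** Fix an admissible candidate. Put $\omega_u=\rho^{4(h-u)}\le2$ and
$$
d_u(o,i,j)=\mathbf E^\sigma\Big[\mathbf 1\{s_t=o\}\big(V_u(i,j)-\omega_u\widetilde V_u(i,j)\big)_+\Big].
$$
In particular, $d_h=0$. For $t<u<h$ and fixed $o,i,j$, consider
$$
T=\mathbf 1\big\{(\phi^*(x_t),\phi^*(x_u),\phi^*(x_h))=(o,i,j)\big\}
\cdot\mathbf 1\big\{V_u(i,j)>\omega_u\beta_u(i,j)\,v_u(\phi(x_u),\phi(x_h))\big\}.
$$
This is a test, because $V_u(i,j)$ and $\beta_u(i,j)$ are constants.

Let $a=a_u^*(i,j)$. By (4), (10) and (11),
$$
\omega_{u+1}\langle T\widetilde Q_u(a)\rangle_u\le\omega_u\langle T\widetilde V_u\rangle_u+12\eta.
$$
Consequently,
$$
\begin{aligned}
\alpha_u(o,i)\,d_u(o,i,j)
&=\big\langle T(V_u-\omega_u\widetilde V_u)\big\rangle_u\\
&\le\big\langle T\big(Q_u(a)-\omega_{u+1}\widetilde Q_u(a)\big)\big\rangle_u+12\eta\\
&\le\alpha_u(o,i)\sum_{i'}P^\lambda_u(i'\mid i,a)\,d_{u+1}(o,i',j)+12\eta.
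\end{aligned}\tag{12}
$$

Now fix $o,j$ and $t<u_0<h$. Define
$$
\mu_{u_0}(i)=R_{t,u_0}(o,i),\qquad
\mu_{u+1}(i')=\sum_i\mu_u(i)\,P^\lambda_u\big(i'\mid i,a_u^*(i,j)\big).
$$
For $u_0\le u<h$, inequality (1) gives
$$
\mu_u(i)\le(R_{t,u_0}R_{u_0,u})(o,i)\le S\,R_{t,u}(o,i)\le S\,\alpha_u(o,i).
$$
Multiply (12) by $\mu_u(i)/\alpha_u(o,i)$ and sum over $i$. States with $\alpha_u(o,i)=0$ can be omitted, since they have $\mu_u(i)=0$. We obtain
$$
\sum_i\mu_u(i)\,d_u(o,i,j)\le\sum_{i'}\mu_{u+1}(i')\,d_{u+1}(o,i',j)+12S^2\eta.
$$
Telescoping to layer $h$ yields
$$
\sum_iR_{t,u_0}(o,i)\,d_{u_0}(o,i,j)\le12S^2H\eta.
$$
Sum over $o$ and $j$, and use $\alpha_{u_0}\le CR_{t,u_0}$ and $\omega_{u_0}\le\rho^{4H}$. This shows that every admissible candidate satisfies
$$
\big\langle(V_u-\rho^{4H}\widetilde V_u)_+\big\rangle_u\le\eta_1
\qquad(t<u<h). \tag{13}
$$

**Step 3: The returned Critic does not substantially overestimate.** For every admissible $(\phi',\pi',v')$, inequality (13) says that
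$$
\mathcal I_u\big[(v_u^*-\rho^{4H}v_u')_+\big]\le\eta_1.
$$
By (7), the score (6) of the true candidate is at most $\rho(\eta_1+\eta)$. The returned candidate has no larger score.

The true candidate is one of the competitors in that score. Applying (7) again gives
$$
\big\langle(\widetilde V_u-\rho^{4H}V_u)_+\big\rangle_u
=\mathcal I_u\big[(v_u-\rho^{4H}v_u^*)_+\big]
\le\rho^2\eta_1+3\eta\le2\eta_1.
$$
The last step uses $\eta_1\ge12\eta$. ∎

## D. Proof of Proposition 3.4

For the returned candidate, let
$$
D^-_u=(V_u-\rho^{4H}\widetilde V_u)_+,\qquad
D^+_u=(\widetilde V_u-\rho^{4H}V_u)_+.
$$
Both vanish at layer $h$. Fix $t\le u<h$, and form the matrix products $M^\pm=R_{u,u+1}D^\pm_{u+1}$.

If $u+1<h$, then (1) implies $\alpha_uR_{u,u+1}\le CS\,\alpha_{u+1}$. Proposition 3.3 therefore gives
$$
\langle M^-\rangle_u\le CS\eta_1,\qquad
\langle M^+\rangle_u\le2CS\eta_1. \tag{14}
$$
These bounds are trivial if $u+1=h$.

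Since $P^\lambda_u(i'\mid i,a)\le R_{u,u+1}(i,i')$ for every action, in each context we have
$$
V_u\le\rho^{4H}\widetilde Q_u(a_u^*)+M^-,
\qquad
\widetilde Q_u(\hat a_u)\le\rho^{4H}Q_u(\hat a_u)+M^+. \tag{15}
$$

Let $B=\mathbf 1\{V_u>\rho^{12H}Q_u(\hat a_u)\}$. It depends only on the labels of $x_u,x_h$ under $\phi$ and $\phi^*$. Thus $B\,\mathbf 1\{a_u^*=a'\}$ is a test for each $a'$. Apply (5) and (10) to these tests and sum over all pairs $(a,a')$. This gives
$$
\langle B\widetilde Q_u(a_u^*)\rangle_u\le\rho^4\langle B\widetilde Q_u(\hat a_u)\rangle_u+6A^2\eta. \tag{16}
$$
Combine (14)–(16), using $\rho^{4H+4}\le2$ and $8H+4\le12H$:
$$
\langle BV_u\rangle_u\le\rho^{12H}\langle BQ_u(\hat a_u)\rangle_u+5CS\eta_1+12A^2\eta.
$$
By the definition of $B$, the quantity in the proposition is at most
$$
60C^2S^5H\eta+12A^2\eta\le72A^2C^2S^5H\eta.\qquad∎
$$

## E. Proofs of Theorem 4.1 and Lemma 4.2

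**Proof of Theorem 4.1.** Work on the event of Lemma 3.2. Write $V=V_u(i,j)$ and $Q=Q_u(i,\hat a_u(i,j),j)$. Proposition 3.4 and $R_{t,u}\le\alpha_u$ give
$$
\sum_{u=t}^{h-1}\mathbf E^\sigma\sum_{i,j}R_{t,u}(s_t,i)\,(V-\rho^{12H}Q)_+\le\frac{\kappa\eta}2. \tag{17}
$$
Because $12H\theta\le1$, we have $\rho^{12H}-1\le24H\theta$. As $Q\le1$,
$$
V-Q\le(V-\rho^{12H}Q)_++24H\theta.
$$
Lemma 2.2 and (17) now imply (8), since $\sum_{i,j}R_{t,u}(s_t,i)\le S^2$.

Suppose next that the margin condition holds and $\theta\le\Delta/(48H)$. If $Q\ne V$, then $V\ge e^\Delta Q$, so
$$
(\rho^{12H}-1)Q\le\frac\Delta2\,Q\le\frac{V-Q}2.
$$
Hence $V-Q\le2(V-\rho^{12H}Q)_+$, and this also holds when $Q=V$. Lemma 2.2 and (17) imply (9). ∎

**Proof of Lemma 4.2.** Fix $u<h$, states $i,j$ and distinct actions $a,a'$. Condition on the discounts at layers after $u$. Then $Q_{u,h}(i,a,j)=\lambda^\circ_u(a)\,q_a$ for a fixed $q_a\ge0$, and similarly for $a'$.

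If $q_a,q_{a'}>0$, the logarithms of the two values differ by less than $\Delta$ with probability at most $2H\Delta$. A zero value satisfies the margin condition automatically. A union bound over at most $H^2S^2A^2$ choices bounds the failure probability by $2H^3S^2A^2\Delta=1/10$. ∎

## F. Proofs of Proposition 4.3 and Theorem 4.4

**Proof of Proposition 4.3.** Each piece has weight at most $3S$, and the action step has weight at most 1. This gives $W=27S^3$.

Let $V^\circ$ denote the value matrices for $\lambda^\circ$. Assign to a piece $[y,z]$ the *ideal kernel* $3V^\circ_{y,z}$. By (2), it lies between $R_{y,z}$ and $3R_{y,z}$.

Let $\alpha_u$ be the product of the ideal kernels on $[t,u]$, and let $\beta_u$ be their product on $[u,h]$. An empty product is $I$. These products have at most two factors, and the splitting rule is the same in all experiments. By (1),
$$
R_{t,u}\le\alpha_u\le9S\,R_{t,u},\qquad \beta_u\ge R_{u,h},\qquad \beta_h=I.
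$$

Fix an experiment. Let $K_1,\dots,K_r$ be the kernels of its consecutive parts in context $\xi$, including the factors of 3. Let $\bar K_1,\dots,\bar K_r$ be the corresponding ideal kernels. For the action step, both kernels equal $P^\lambda_u(\cdot\mid\cdot,a)$. Lemma 2.2 gives $K_l\le\bar K_l$ for every piece.

Given $(s_t,\xi)$, the actual weighted law of the junction states is therefore dominated by the ideal one. Integrating $F$ against the ideal law gives $\mathcal I_k[F]$. For $F\in[0,1]$, the difference $|E_k[F]-\mathcal I_k[F]|$ is thus at most the difference in total mass, namely
$$
\sum_{l=1}^r\mathbf E^\sigma\Big[\big(K_1\cdots K_{l-1}(\bar K_l-K_l)\bar K_{l+1}\cdots\bar K_r\mathbf 1\big)(s_t)\Big].
$$

The action step contributes zero. Consider a piece with $r_1$ pieces before it and $r_2$ after it, so that $r_1+r_2\le2$.

- The entries of $\bar K_{l+1}\cdots\bar K_r\mathbf 1$ are at most $(3S)^{r_2}$.
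- The entry $(K_1\cdots K_{l-1})(s_t,i)$ is at most $(3S)^{r_1}$ times the probability, given $(s_t,\xi)$, that this piece starts in state $i$.
- Under the prefix of this piece, the expected row sum of $\bar K_l-K_l$ is three times its gap.

The piece therefore contributes at most $(3S)^2\cdot3\varepsilon'$. Summing over at most three pieces gives $b=81S^2\varepsilon'$. ∎

**Proof of Theorem 4.4.** Let $D=\lceil\log_2H\rceil$. A call at recursion depth $d$ has a window of length at most $2^{D-d}$, and a window of length one makes no recursive calls. Each call has at most $2AH$ experiments and hence at most $6AH$ children. There are at most $2(6AH)^D$ calls in total.

Suppose all children of a call meet their accuracy requirements. By Proposition 4.3, its warm start has bias at most $\eta/2$. The choice of $n$ then ensures (3). The update uses fresh episodes, so by (9), conditionally on the past, it meets its own requirement with probability at least $1-p$. A union bound over all calls proves correctness.

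For the episode count, set
$$
\Lambda=162S^2\kappa=(SAH)^{O(1)}.
$$
A call at depth $d$ has accuracy $\varepsilon\Lambda^{-d}$. Each sample costs one episode, because its prefix and experiment are run consecutively from layer 1. The total is at most
$$
2(6AH)^D\cdot2AH\cdot\left\lceil\frac{2W\ell\kappa\Lambda^D}{\theta\varepsilon}\right\rceil.
$$
Here $W,\kappa$ and $1/\theta$ are polynomial in $S,A,H$, and $\ell\le(SAH)^{O(1)}\log(2|\Phi|/\delta)$. The stated bound follows. ∎

## G. Proof of Theorem 4.5

**Step 1: Reduction to reachability.** The learner simulates an Ex-BMDP with $H'=H+1$ layers and $S'=S+2$ states. The two new states, $\top$ and $\bot$, are absorbing and directly observed. Every decoder is extended to label them correctly.

After receiving $r_h$ in an ordinary state, the learner stops with probability $1/(H-h+1)$. If it stops, it moves to $\top$ with probability $r_h$ and to $\bot$ otherwise. If it does not stop, it continues to the real next state. Ordinary states are unreachable at layer $H'$, and we give them dummy observations that all decoders label correctly.

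The transitions of this process do not depend on $\xi$. It satisfies Assumption 2.1, and each simulated episode uses one real episode. The stopping layer is uniform on $[H]$ and independent of the real trajectory. Thus a Markov policy $\pi$ reaches $\top$ with probability $J(\pi)/H$, and
$$
\mathbf E\,R_{1,H'}(s_1,\top)=J^*/H.
$$

Given a goal policy $(\phi,\pi)$ on $[1,H']$ with $\lambda\equiv1$, define
$$
\hat\pi_h(x)=\pi_h(\phi(x),\top).
$$
The term $j=\top$ in its gap equals $(J^*-J(\hat\pi))/H$. The other terms are nonnegative, so
$$
J^*-J(\hat\pi)\le H\cdot\mathrm{Gap}. \tag{18}
$$

**Step 2: One successful trial.** Evaluate $\kappa,W,\Delta,\ell$ with $S',H'$ in place of $S,H$. Draw $\lambda^\circ$ as in Lemma 4.2, and set
$$
\eta=\frac{\varepsilon}{4H\kappa},\qquad
\theta=\frac{\varepsilon}{96S'^2H'^3}.
$$
Build the experiments of Section 4.2 on $[1,H']$ with $\lambda\equiv1$. Learn each of their at most $6AH'$ pieces by Bootstrap, using $\lambda^\circ$, accuracy $\eta/(162S'^2)$ and failure probability $1/(60AH')$. By Theorem 4.4, this costs
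$$
\frac{(SAH)^{O(\log H)}}{\varepsilon}\log(2|\Phi|)
$$
episodes. The episode count is fixed in advance and does not depend on whether the margin event occurs.

Next, run one A-C update with $\lambda\equiv1$, $p=1/10$ and $n=\lceil2W\ell/(\theta\eta)\rceil$. This costs
$$
\frac{(SAH)^{O(1)}}{\varepsilon^2}\log(2|\Phi|)
$$
episodes.

The margin event, the calls to Bootstrap and the final update each account for failure probability at most $1/10$. With probability at least $7/10$, the warm start has bias at most $\eta/2$, and (8) gives
$$
\mathrm{Gap}\le\kappa\eta+24S'^2H'^2\theta\le\frac{\varepsilon}{2H}.
$$
By (18), the resulting policy is $\varepsilon/2$-optimal.

**Step 3: Confidence amplification.** Run $k=\lceil\log_2(2/\delta)\rceil$ independent trials. With probability at least $1-\delta/2$, one of them returns an $\varepsilon/2$-optimal policy.

Evaluate each returned policy on $\lceil8H^2\log(4k/\delta)/\varepsilon^2\rceil$ fresh episodes. By Hoeffding's inequality, all estimates are accurate to within $\varepsilon/4$ with probability at least $1-\delta/2$. The policy with the largest estimate is then $\varepsilon$-optimal. Adding the costs of the trials and the evaluations proves the theorem. ∎
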